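\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Pa}{\mathrm{Pa}}

\title{Short Proofs for Combinatorial Pure Exploration\\ of Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial pure exploration of causal bandits, a learner who knows a causal
graph, but not its distributions, must find a nearly best intervention in a set $\bA$
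with confidence $1-\delta$. Xiong and Chen gave one algorithm for the binary generalized
linear model (BGLM) and one for graphs with hidden variables. They bounded the sample
complexity of each by $O(H\log(|\bA|H/\delta))$, where $H$ is determined by their
gap-dependent observation threshold. We give short proofs of both theorems, for their
algorithms and their exploration constants. The only concentration results we use are
the scalar inequalities of Hoeffding and Chernoff. The original bounds suppress a waiting
time and logarithms of the graph size. We display these terms and show that the original
algorithms cannot be bounded without them. After a small change of tuning, the same
proofs give $O(H\log(|\bA|H/\delta))$ with no such terms.
\end{abstract}

\section{Introduction}

Pure exploration in a multi-armed bandit asks how many samples are needed to certify
that an arm is nearly best. In a causal bandit \cite{LLR16} the arms are interventions
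on a known causal graph, and each play reveals every observed variable. A single passive
observation can therefore be informative about many arms.

Xiong and Chen \cite{XC23} exploit this by adding one passive observation to each
iteration of the LUCB algorithm \cite{KTAS12}. Their main results are two gap-dependent
upper bounds: Theorem~1 for BGLM and Theorem~2 for general graphs. The proof of the first
uses a second-order expansion of the likelihood equation, a small-ball estimate, the
Lecu\'e--Mendelson eigenvalue inequality and a long analysis of activation events. The
proof of the second develops a variance-sensitive law of the iterated logarithm and
carries it through a nested sum. Both end with a case analysis of LUCB.

We replace these arguments by three observations.
\begin{enumerate}
\item While LUCB has not stopped, its two candidate intervals overlap and their union
contains the optimal mean. So the longer one is at least a fixed multiple of its arm's gap.
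\item Both estimators are the mean of the last bit in a sequence of biased coin flips.
One coupling bounds the error of either by a sum of errors of single coins. For general
graphs, exposing the covariates one bit at a time makes this sum geometric.
\item For BGLM, Hoeffding's inequality bounds the projection of a noise vector onto a
small subspace. This one estimate controls both the design matrix and the score, and
convexity then locates the estimator.
\end{enumerate}

In summary, we reprove both upper bounds of \cite{XC23}, under the same assumptions and
without using any lemma of that paper. Part~(a) of each theorem below concerns the
original algorithm and displays the terms that the original $O(\cdot)$ suppresses.
Part~(b) removes those terms by retuning. We do not revisit the lower bound or the
fixed-budget algorithm of \cite{XC23}. Appendix~\ref{app:compare} compares the statements,
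and Appendices~\ref{app:thm} and~\ref{app:lem} contain all proofs.

{\bf Related Work.\ \ }
The observation threshold comes from \cite{LLR16}. Its gap-dependent form, the two
algorithms and the division into easy and hard actions are due to \cite{XC23}, and the
threshold is used again in \cite{FXC24}. The proofs in \cite{XC23} are the closest earlier
work, and we know of no shorter published ones. They too sum a geometric series for
general graphs. Their BGLM analysis is adapted from \cite{LLZ17,FC23}.
Vovk and Wang \cite{VW26} give confidence sequences for back-door adjustment, also under
adaptive sampling. Their half-widths are sums over all covariate values, whereas we need
a bound in terms of the least frequent value alone.

Our tools are classical. Charging an iteration to the less certain of two candidates is
an idea from \cite{GGL12}. The coupling is the shared-threshold construction of \cite{FC23},
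argued as in the simulation lemma of reinforcement learning \cite{KS02}. Locating an
estimator by convexity is standard \cite{HP93}; see \cite{CHY99} for generalized linear
models. Bounding a random matrix through the distance from each column to the span of the
others comes from random matrix theory \cite{TV06,RV08}. Lemma~\ref{lem:anytime} is the usual
doubling argument, as in \cite{JMNB14}. Our contribution is the short route through these
tools.

\section{Model and Preliminaries}

{\bf Causal Models.\ \ }
Let $G$ be a directed acyclic graph on observed binary variables $X_1,\dots,X_n,Y$ and
possibly some hidden variables. The reward $Y$ has no children. Each variable $X$ is drawn
from an unknown distribution given its parents $\Pa(X)$. The intervention $do(\bS=\bs)$
fixes the variables $\bS\subseteq\{X_1,\dots,X_n\}$ to the values $\bs$, and $do()$ fixes
nothing.

A BGLM has no hidden variables. The node $X_1\equiv1$ is a parent of every other node and is
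never intervened on. For $X\ne X_1$,
\[
P(X=1\mid \Pa(X)=v)=f_X(v^\top\theta_X^*),
\]
where $f_X:\R\to\R$ is known and strictly increasing, and $\theta^*_X$ is unknown.
(In \cite{XC23} a zero-mean noise is added on the right; it averages out.)

{\bf Combinatorial Pure Exploration of Causal Bandits.\ \ }
The learner has a set $\bA\ni do()$ of at least two actions, a tolerance
$\varepsilon\in[0,1)$ and a confidence parameter $\delta\in(0,1)$. Playing $a$ yields a
fresh sample of the observed variables under $a$. Put $\mu_a=\E[Y\mid a]$, and fix an action
$a^*$ with the largest mean $\mu^*$. An action is $\varepsilon$-optimal if
$\mu_a\ge\mu^*-\varepsilon$. The gaps are $\Delta_a=\mu^*-\mu_a$ for $a\neq a^*$ and
$\Delta_{a^*}=\min_{a\ne a^*}\Delta_a$. We write
\[
g_a=\max\{\Delta_a,\varepsilon/2\}\le1
\]
and assume $g_a>0$ for all $a$, since otherwise the bounds below are infinite.

{\bf Basic Tools.\ \ }
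Logarithms are natural. We use two standard inequalities.
\begin{itemize}
\item \emph{Hoeffding} \cite{Hoe63}. If $\xi_1,\dots,\xi_N$ are independent and centered, and
$\xi_i$ lies in an interval of length $c_i$, then for $x>0$,
$P(\max_{j\le N}|\xi_1+\dots+\xi_j|\ge x)\le2\exp(-2x^2/\sum_ic_i^2)$.
\item \emph{Chernoff}. A sum of independent $[0,1]$-valued variables whose expectation is at
least $x$ exceeds $x/2$ with probability at least $1-e^{-x/8}$.
\end{itemize}
For positive $x,\alpha,\gamma$, the bound $\log x\le x/(4\alpha)+\log(4\alpha)$ gives
\begin{equation}\label{eq:invert}
x\le\alpha\log(\gamma x^2)\quad\Longrightarrow\quad x\le2\alpha\log(16\alpha^2\gamma).
\end{equation}

\begin{lemma}\label{lem:anytime}
Let $\gamma\ge4$ and $\rho_\gamma(N)=2\sqrt{\log(\gamma\log 2N)/N}$. With probability at least
$1-1/\gamma$, for all $N\ge1$ the average of the first $N$ terms of an i.i.d.\ Bernoulli
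sequence is within $\rho_\gamma(N)$ of its mean.
\end{lemma}

A \emph{chain} is a family of numbers $p_w\in[0,1]$ indexed by the binary words $w$ of length
$0,\dots,d$. It generates bits $W_0,\dots,W_d$ by the rule
$P(W_j=1\mid W_0\cdots W_{j-1}=w)=p_w$. Its \emph{value} is $P(W_d=1)$.

\begin{lemma}\label{lem:couple}
The values of two chains $p,p'$ differ by at most $\sum_{j=0}^d\max_{|w|=j}|p_w-p'_w|$.
\end{lemma}

\section{Gap-Dependent Observation Threshold}

Each model assigns to action $a$ a number $q_a\in[0,1]$, which measures how much an
observation reveals about $\mu_a$. Always $q_{do()}=1$.

\begin{definition}[\cite{XC23}]\label{def:H}
List the actions as $a_1,a_2,\dots$ in nondecreasing order of $q_ag_a^2$, and put
$H_\tau=\sum_{i\le\tau}g_{a_i}^{-2}$. The threshold $m_{\varepsilon,\Delta}$ is the least
$\tau\ge1$ such that at most $\tau$ actions satisfy $q_ag_a^2<1/H_\tau$. We write
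$H=H_{m_{\varepsilon,\Delta}}$.
\end{definition}

Call $a$ \emph{easy} if $a\ne do()$ and $q_ag_a^2\ge1/H$, and \emph{hard} otherwise. The
actions with $q_ag_a^2<1/H$ are among the first $m_{\varepsilon,\Delta}$ of the list, so their
values $g_a^{-2}$ sum to at most $H$. Every other action has $g_a^{-2}\le q_aH\le H$. Hence
\begin{equation}\label{eq:H}
1\le g_a^{-2}\le H\ \text{ for all }a,\qquad \sum_{a\text{ hard}}g_a^{-2}\le2H .
\end{equation}

Both algorithms of \cite{XC23} are instances of Algorithm~\ref{alg}. They differ in the
observational intervals and in which iterations are \emph{open}, meaning that stopping is
allowed. An interval for which there are no data is $\R$, with midpoint $0$. If some
intersection is empty, the candidates may be chosen arbitrarily.

\begin{algorithm}[ht]
\caption{The common loop of \cite{XC23}, with input $(G,\bA,\varepsilon,\delta)$}\label{alg}
\begin{algorithmic}[1]
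\STATE Set $I_a=[L_a,U_a]=\R$ for all $a\in\bA$.
\FOR{$t=1,2,\dots$}
\STATE Let $h$ maximize the midpoint of $I_a$, and let $l$ maximize $U_a$ over $a\ne h$.
\STATE If iteration $t$ is open and $U_l\le L_h+\varepsilon$, return $h$.
\STATE Play $do()$ to get the $t$-th \emph{observation}, and update the observational intervals.
\STATE Play $h$ and $l$. The interventional interval of $a$ is centered at the mean reward of
its $N_a$ plays so far, and has radius $\beta_I(N_a)=\rho_{|\bA|/\delta}(N_a)$.
\STATE Let $I_a$ be the intersection of the two intervals of $a$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration makes three plays. The observations form an i.i.d.\ sequence, which we regard as
infinite. The intervals \emph{in} iteration $t$ are those held at its start, built from $t-1$
observations. The next lemma is the only place where adaptivity matters.

\begin{lemma}\label{lem:loop}
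Let $\delta\le1/2$ and let $t_1\ge0$ be an integer. Outside an event of probability at most
$\delta$, the following holds. Suppose that
\begin{itemize}
\item[(i)] in every open iteration, the observational interval of each $a$ contains $\mu_a$;
\item[(ii)] every iteration $t>t_1$ is open, and in it each easy $a$ has observational radius
less than $g_a/4$.
\end{itemize}
Then Algorithm~\ref{alg} returns an $\varepsilon$-optimal action within
$t_1+O(H\log(|\bA|H/\delta))$ iterations. The implied constant is absolute.
\end{lemma}

\section{Combinatorial Pure Exploration for BGLM}

The assumptions are those of \cite{XC23}. Each is imposed at every node $X\neq X_1$.

\begin{assumption}\label{as:upper}
$f_X$ is twice differentiable, with $\dot f_X\le M^{(1)}$ and $|\ddot f_X|\le M^{(2)}$.
\end{assumption}
\begin{assumption}\label{as:lower}
$\dot f_X(v^\top\theta)\ge\kappa>0$ whenever $v\in[0,1]^{\Pa(X)}$ and
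$\|\theta-\theta_X^*\|\le1$.
\end{assumption}
\begin{assumption}\label{as:eta}
Under $do()$, given any values of the other parents of $X$, each parent other than $X_1$ equals
$1$ with probability in $[\eta,1-\eta]$. Here $0<\eta\le1/2$.
\end{assumption}

Let $D$ be the largest number of parents of a node. For $a=do(\bS=\bs)$, let $N_{\bS,Y}$ be the
set of nodes outside $\bS$ on directed paths from $X_1$ to $Y$, endpoints included. Put
$\ell_a=|N_{\bS,Y}|$, and $q_a=1/(\ell_a^2D^3)$ for $a\neq do()$.

Let $x_i$ and $v_i$ be the values of $X$ and $\Pa(X)$ in the $i$-th observation. After $t$
observations, the estimate $\hat\theta_X$ solves
\begin{equation}\label{eq:score}
\sum_{i=1}^t\bigl(x_i-f_X(v_i^\top\hat\theta_X)\bigr)v_i=0,
\end{equation}
and is arbitrary if there is no unique solution. The observational interval of $a$ is centered
at the mean reward of $a$ in the fitted model, with fitted probabilities clipped to $[0,1]$.
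Its radius is
\begin{equation}\label{eq:radiusL}
\beta_O^a(t)=\ell_aM^{(1)}r_a(t),\qquad
r_a(t)=\frac{6\sqrt2}{\kappa}\sqrt{\frac{D^3}{\eta t}\log\frac{3\nu_at^2}{\delta}} .
\end{equation}
The original algorithm CCPE-BGLM takes $\nu_a=n$.\footnote{This is the radius used in the proof
in \cite{XC23}. The display in their main text has a further factor $D^{1.5}$. That larger radius
is then also valid, and our proof goes through with $H$ multiplied by $D^3$.}
Its iteration $t$ is open when
\begin{equation}\label{eq:open}
t\ge\max\Bigl\{\frac{cD}{\eta^2}\log\frac{nt^2}{\delta},\
\frac{1024(M^{(2)})^2(4D^2-3)D}{\kappa^4\eta}\Bigl(D^2+\log\frac{3nt^2}{\delta}\Bigr)\Bigr\},
\end{equation}
where $c>0$ is a constant whose value will not matter. Let $t_0$ be the last iteration that is
not open, or $0$ if there is none. By \eqref{eq:invert}, $t_0=O(D^5+D^3\log(n/\delta))$ for
fixed $c,M^{(2)},\kappa,\eta$. The \emph{retuned} algorithm takes $\nu_a=|\bA|\ell_a$, makes every
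iteration open, and raises $M^{(1)}$ to $1$ if it is smaller.

The following lemma is all we need about \eqref{eq:score}.

\begin{lemma}\label{lem:node}
Fix a node $X\ne X_1$ with $d$ parents, the first being $X_1$, and put
$\cV=\{1\}\times\{0,1\}^{d-1}$. Let $t\ge1$, $\lambda\ge\log(3t^2)$ and
$r=\frac{6\sqrt2}{\kappa}\sqrt{D^3\lambda/(\eta t)}$. Suppose that
\begin{equation}\label{eq:hyp}
\kappa r\le1,\qquad \dot f_X(v^\top\theta_X^*+s)\ge\kappa/2\quad
\text{for all }v\in\cV,\ |s|\le r .
\end{equation}
Then, with probability at least $1-e^{-\lambda}$, equation \eqref{eq:score} has a unique solution,
and it satisfies $|v^\top(\hat\theta_X-\theta_X^*)|\le r$ for all $v\in\cV$.
\end{lemma}

\begin{theorem}\label{thm:bglm}
Let Assumptions~\ref{as:upper}--\ref{as:eta} hold, and run the algorithm with input
$(G,\bA,\varepsilon,\delta/2)$. With probability at least $1-\delta$, it returns an
$\varepsilon$-optimal action after $T$ plays, where
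\begin{itemize}
\item[(a)] $T=O\bigl(t_0+H\log(n|\bA|H/\delta)\bigr)$ for CCPE-BGLM;
\item[(b)] $T=O\bigl(H\log(|\bA|H/\delta)\bigr)$ for the retuned algorithm.
\end{itemize}
The implied constants depend only on $M^{(1)},\kappa,\eta$.
\end{theorem}

The idea is that a radius of at least $1$ is valid for trivial reasons, while a radius below $1$
forces $t$ to be large enough for Lemma~\ref{lem:node}. Lemma~\ref{lem:couple} then adds up the
errors of at most $\ell_a$ nodes.

\section{Combinatorial Pure Exploration for General Graphs}

Hidden variables are now allowed. Let $a=do(\bS=\bs)\ne do()$, and relabel so that
$\bS=(X_1,\dots,X_k)$ is in topological order, with $\bs=(x_1,\dots,x_k)$.

\begin{definition}[\cite{PR95}]
Sets $\bZ_1,\dots,\bZ_k$ of observed variables other than $Y$ form an \emph{admissible sequence}
for $a$ if two conditions hold for each $i$. First, $\bZ_i$ contains none of $X_i,\dots,X_k$ or
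their descendants. Second, $X_1,\dots,X_{i-1},\bZ_1,\dots,\bZ_i$ d-separate $Y$ from $X_i$ once
the edges out of $X_i$ and the edges into $X_{i+1},\dots,X_k$ are deleted.
\end{definition}

Let $\bZ_a=\bigcup_i\bZ_i$ and $Z_a=|\bZ_a|$. The \emph{cells} of $a$ are the $2^{Z_a}$ disjoint
events $\{\bS=\bs,\bZ_a=\bz\}$. Let $q_a$ be the least probability of a cell under $do()$. If no
admissible sequence is supplied, let $q_a=0$. When $q_a>0$, the identification formula of Pearl
and Robins \cite{PR95}, on which the algorithm is built, states that
\begin{equation}\label{eq:g}
\mu_a=\sum_{\bz}P(Y=1\mid\bS=\bs,\bZ_a=\bz)\prod_{i=1}^k
P\bigl(\bZ_i=\bz_i\mid \bZ_{i'}=\bz_{i'},\,X_{i'}=x_{i'}\text{ for all }i'<i\bigr).
\end{equation}
Here $P$ is the law under $do()$, and $\bz_i$ is the restriction of $\bz$ to $\bZ_i$.

Let $T_a$ be the least number of observations in a cell of $a$. If $T_a\ge1$, the observational
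interval of $a$ is centered at $\hat\mu_a$, the right side of \eqref{eq:g} evaluated at the
empirical law of the observations. Its radius is
\begin{equation}\label{eq:radiusG}
\beta_O^a(T_a)=8\sqrt{\frac{\log(\gamma_a\log2T_a)}{T_a}}=4\rho_{\gamma_a}(T_a),\qquad
\gamma_a=\frac{20\,\nu_a2^{Z_a}|\bA|}{\delta}.
\end{equation}
The interval is $\R$ if $T_a=0$, if $a$ has no admissible sequence, or if $a=do()$. Every
iteration is open. The original algorithm CCPE-General takes $\nu_a=kZ_a$, which we read as $k$
when $Z_a=0$ so that the logarithm is defined. The \emph{retuned} algorithm takes $\nu_a=1$.
Let $K$ be the largest number of variables fixed by an action.

\begin{theorem}\label{thm:general}
Run the algorithm with input $(G,\bA,\varepsilon,\delta/5)$. With probability at least
$1-\delta$, it returns an $\varepsilon$-optimal action after $T$ plays, where
\begin{itemize}
\item[(a)] $T=O\bigl(H\log(K|\bA|H/\delta)\bigr)$ for CCPE-General;
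\item[(b)] $T=O\bigl(H\log(|\bA|H/\delta)\bigr)$ for the retuned algorithm.
\end{itemize}
The implied constants are absolute.
\end{theorem}

The idea is to read \eqref{eq:g} as the value of a chain. A coin that comes $i$ steps before $Y$
is estimated from at least $2^iT_a$ observations, so the errors in Lemma~\ref{lem:couple} decay
geometrically.

\section{Future Work}

Lemma~\ref{lem:loop} accepts any valid observational intervals. It would be interesting to
supply it with intervals for effects identified by other formulas, such as front-door adjustment.
Another question is how far the least cell probability can be replaced by a quantity that
discounts rare covariate values.

\appendix

\section{Detailed Comparison with the Original Statements}\label{app:compare}

Both theorems of \cite{XC23} display the bound $O(H\log(|\bA|H/\delta))$. Their proofs produce
$\log n$ and $\log k$, absorb them in the last step, and do not count the waiting time $t_0$.
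Our parts~(a) give the displayed bound whenever these quantities can be absorbed. The following
examples, with $\varepsilon=0$, show that they cannot always be absorbed. They are not used in
the proofs.

\paragraph{BGLM.}
Use identity links. Give $Y$ the parents $X_1$ and $D-1$ independent fair coins, with success
probability $1/4+X_2/2$ for one such coin $X_2$. Add any number of unrelated coins, and let
$\bA=\{do(),do(X_2=1)\}$. Both gaps are $1/4$, so $H\le32$ for all $D$ and $n$. Yet
\eqref{eq:open} forbids stopping before iteration $cD\log n$.

\paragraph{General graphs.}
Let the parents of $Y$ be independent fair coins $X_1,\dots,X_N$, where $N\geq2$, and
$\lceil e^N\rceil$ variables that always equal $1$. Let $Y$ have success probability $1/4+X_1/2$.
Besides $do()$, take the $N$ actions that set one coin and all the constant variables to $1$,
with empty admissible sets. These have $q_a=1/2$ and all gaps are $1/4$, so $H=32$. During the
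first $N$ iterations the original observational radii are at least $8$. Stopping in that period
therefore requires $N-1$ of these actions to have been played. So CCPE-General needs $\Omega(N)$
plays, while $H\log(|\bA|H/\delta)=O(\log N)$ for fixed $\delta$.

\section{Proofs of the Theorems}\label{app:thm}

In both proofs $\delta$ denotes the input to the algorithm. We check conditions (i) and (ii) of
Lemma~\ref{lem:loop}.

\subsection{Proof of Theorem~\ref{thm:bglm}}

We have $\delta\le1/2$ and must bound the failure probability by $2\delta$. Apply
Lemma~\ref{lem:node} with $\lambda=\log(3\nu_at^2/\delta)$, so that $r=r_a(t)$, to every $t$, $a$
and $X\in N_{\bS,Y}\setminus\{X_1\}$ for which the deterministic hypothesis \eqref{eq:hyp} holds.
For each $t$ there are at most $n$ distinct events when $\nu_a=n$, and at most $\ell_a$ events per
action when $\nu_a=|\bA|\ell_a$. Either way, the total failure probability is at most
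$\sum_t\delta/(3t^2)<\delta$. Assume that no failure occurs.

\emph{Condition (i).} Let iteration $t+1$ be open, with $t\ge1$, and put $r=r_a(t)$. If
$\beta_O^a(t)\ge1$, the interval contains $[0,1]$. Otherwise $\kappa r\le M^{(1)}r<1$, and the
slope bound in \eqref{eq:hyp} holds for the following reason.
\begin{itemize}
\item In the retuned algorithm $M^{(1)}\ge1$, so $r<1$. Apply Assumption~\ref{as:lower} to
$\theta_X^*$ with $s$ added to its first coordinate.
\item In the original algorithm, \eqref{eq:open} gives
$2t\ge t+1\ge1024(M^{(2)})^2D^3\lambda/(\kappa^4\eta)$. Hence $M^{(2)}r\le\kappa/2$, and
$\dot f_X(v^\top\theta_X^*+s)\ge\kappa-M^{(2)}|s|\ge\kappa/2$.
\end{itemize}
So every fitted conditional probability at a node of $N_{\bS,Y}$ is within $M^{(1)}r$ of the true
one, and clipping preserves this. All parents of these nodes lie in $N_{\bS,Y}\cup\bS$. Under $a$,
the nodes of $N_{\bS,Y}$ in topological order thus form a chain ending in $Y$, in both the true
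and the fitted model. By Lemma~\ref{lem:couple}, the two mean rewards differ by at most
$\ell_aM^{(1)}r=\beta_O^a(t)$.

\emph{Condition (ii).} An easy action has $\ell_a^2D^3g_a^{-2}\le H$. For such an action,
$\beta_O^a(t)\ge g_a/4$ implies
\[
t\le\frac{1152\,(M^{(1)})^2}{\kappa^2\eta}\,H\log\frac{3\nu_at^2}{\delta},
\]
and so $t=O(H\log(\nu_aH/\delta))$ by \eqref{eq:invert}. In case (a), this gives (ii) with
$t_1=t_0+O(H\log(nH/\delta))$. In case (b), $\nu_a=|\bA|\ell_a\le|\bA|H$, so (ii) holds with
$t_1=O(H\log(|\bA|H/\delta))$. Lemma~\ref{lem:loop} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We have $\delta\le1/5$, and we bound the failure probability by $3\delta$.

\emph{Condition (i).} If $q_a=0$ or $a=do()$, the interval is almost surely always $\R$. Fix any
other $a$, and write $d=Z_a$ and $\rho=\rho_{\gamma_a}$. List the variables of $\bZ_1,\dots,\bZ_k$
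in this order, without repeats, as $W_0,\dots,W_{d-1}$, and put $W_d=Y$. For a word $w$ of length
$j\le d$, define
\[
C_w=\{W_0\cdots W_{j-1}=w\}\cap\{X_{i'}=x_{i'}\text{ for all }i'<i\},\qquad
p_w=P(W_j=1\mid C_w),
\]
where $\bZ_i$ is the first set containing $W_j$, and $i=k+1$ if $j=d$. Expanding each factor of
\eqref{eq:g} by the chain rule shows that $\mu_a$ is the value of the chain $p$. The same
expansion for the empirical law shows that, when $T_a\ge1$, $\hat\mu_a$ is the value of the chain
$\hat p$. Here $\hat p_w$ is the average of $W_j$ over the $n_w$ observations in $C_w$. Since
$C_w$ contains $2^{d-j}$ cells,
\begin{equation}\label{eq:count}
n_w\ge2^{d-j}T_a .
\end{equation}

The values of $W_j$ in the successive observations that fall in $C_w$ are i.i.d.\ Bernoulli with
mean $p_w$. There are fewer than $2^{d+1}$ words. By Lemma~\ref{lem:anytime}, except with
probability $2^{d+1}/\gamma_a\le\delta/|\bA|$, we have $|\hat p_w-p_w|\le\rho(n_w)$ for all $w$ and
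all times with $n_w\ge1$. If $d=0$, this already gives $|\hat\mu_a-\mu_a|\le\rho(T_a)$.

If $d\ge1$, then $\gamma_a\ge400$, so $\gamma_a\log2N>2^8$ for $N\ge1$. Differentiation shows that
$\rho$ is decreasing on $[1,\infty)$. Also
\[
\log(\gamma_a\log4N)\le\log2+\log(\gamma_a\log2N)\le\tfrac98\log(\gamma_a\log2N),
\]
so $\rho(2N)\le\frac34\rho(N)$. Lemma~\ref{lem:couple} and \eqref{eq:count} now give
\[
|\hat\mu_a-\mu_a|\le\sum_{j=0}^d\rho(2^{d-j}T_a)\le\rho(T_a)\sum_{i\ge0}(3/4)^i=\beta_O^a(T_a).
\]
By a union bound over actions, (i) fails with probability at most $\delta$.

\emph{Condition (ii).} Put $\Lambda=\log(K|\bA|H/\delta)$ in case (a) and
$\Lambda=\log(|\bA|H/\delta)$ in case (b). An easy action has $2^{Z_a}\le1/q_a\le H$ cells, so
$\log\gamma_a=O(\Lambda)$. If $T_a\ge1$ and $\beta_O^a(T_a)\ge g_a/4$, then
$T_a\le1024\,g_a^{-2}\log(\gamma_aT_a^2)$. By \eqref{eq:invert} and \eqref{eq:H}, this forces
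$T_a\le Cg_a^{-2}\Lambda$ for an absolute constant $C\ge2$.

Take $t_1=\lceil4CH\Lambda\rceil$. After $t_1$ observations, each cell of an easy action has
expected count at least $q_at_1\ge4Cg_a^{-2}\Lambda$. By Chernoff's inequality, its count exceeds
$2Cg_a^{-2}\Lambda$ except with probability $e^{-\Lambda}$. There are at most $|\bA|H$ such cells,
and counts never decrease. So (ii) fails with probability at most $|\bA|He^{-\Lambda}\le\delta$.
Lemma~\ref{lem:loop} finishes the proof. \qed

\section{Proofs of the Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:anytime}}
For $j\geq1$ and $2^{j-1}\le N<2^j$, we have
$N\rho_\gamma(N)\ge2\sqrt{2^{j-1}\log(\gamma j\log2)}$. By Hoeffding's inequality for the first
$2^j$ terms, the bound fails in this range with probability at most $2(\gamma j\log2)^{-4}$. The
sum over $j$ is less than $10\gamma^{-4}<1/\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:couple}}
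Take independent uniform variables $\zeta_0,\dots,\zeta_d$ on $[0,1]$. In each chain, set bit $j$
to $1$ when $\zeta_j$ is below its current success probability. Given that the two runs agree
before step $j$, they disagree at step $j$ with probability at most $\max_{|w|=j}|p_w-p'_w|$. Sum
over the first step of disagreement. \qed

\subsection{Proof of Lemma~\ref{lem:loop}}
Apply Lemma~\ref{lem:anytime} to the successive rewards of each action. Except with probability
$\delta$, all interventional intervals always contain their means. With (i), this gives
$\mu_a\in I_a$ for all $a$ in every open iteration. If the algorithm returns $h$, then
$\mu_a\le U_l\le L_h+\varepsilon\le\mu_h+\varepsilon$ for all $a\ne h$, so $h$ is
$\varepsilon$-optimal.

Consider an iteration after $t_1$ in which the algorithm does not stop. Let $b\in\{h,l\}$ have the
longer interval, of half-length $\omega$. We claim that $\omega\ge g_b/4$, and may assume
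$\omega<\infty$. The midpoint of $I_h$ is at least that of $I_l$, so
\[
\varepsilon<U_l-L_h\le2\omega\qquad\text{and}\qquad L_l\le U_h .
\]
Thus $I_h\cup I_l$ is an interval of length at most $4\omega$. It contains $\mu_h$ and $\mu_l$. It
also contains $\mu^*$, because $\mu_l\le\mu^*\le U_l$ unless $a^*=h$. Whether or not $b=a^*$, we
get $\Delta_b\le\mu^*-\min\{\mu_h,\mu_l\}\le4\omega$. This proves the claim.

Both radii of $b$ are at least $\omega$. So $b$ is hard by (ii), and either $N_b=0$ or
$N_b\le64g_b^{-2}\log(|\bA|N_b^2/\delta)$. By \eqref{eq:invert} and \eqref{eq:H},
$N_b=O(g_b^{-2}\log(|\bA|H/\delta))$. The iteration plays $b$ and increases $N_b$, so this also
bounds the number of iterations in which a given hard action serves as $b$. Sum over hard actions
using \eqref{eq:H}. \qed

\subsection{Proof of Lemma~\ref{lem:node}}
Drop the subscript $X$, and let $\bV$ be the $t\times d$ matrix with rows $v_i^\top$. The condition
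$\kappa r\le1$ says that $\eta t\ge72D^3\lambda$.

Suppose $\xi\in\R^t$ has independent centered Bernoulli coordinates, and $\Pi$ is the orthogonal
projection onto a fixed subspace of dimension at most $d$. Hoeffding's inequality, applied along
each vector of an orthonormal basis of the subspace, gives
\begin{equation}\label{eq:proj}
\|\Pi\xi\|^2\le2d\lambda\quad\text{except with probability }2de^{-4\lambda}.
\end{equation}

\emph{Step 1: the design.} Fix $j\ge2$ and condition on all columns of $\bV$ except the $j$-th. By
Assumption~\ref{as:eta}, that column is $p+\xi$, where $p\in[\eta,1-\eta]^t$ is fixed and $\xi$ is
as above. Since $\E\|\xi\|^2\ge\eta t/2$, Chernoff's inequality gives $\|\xi\|^2\ge\eta t/4$ except
with probability $e^{-\eta t/16}\le e^{-4\lambda}$. Let $\Pi$ project onto the span of $p$ and the
other columns. For every $u\in\R^d$ we have $(I-\Pi)\bV u=u_j(I-\Pi)\xi$, so by \eqref{eq:proj},
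\[
\|\bV u\|^2\ge u_j^2\bigl(\|\xi\|^2-\|\Pi\xi\|^2\bigr)\ge u_j^2(\eta t/4-2d\lambda)\ge u_j^2\,\eta t/8 .
\]
Suppose this holds for all $j\ge2$. The average row $\bar v$ has first coordinate $1$ and satisfies
$|\bar v^\top u|\le\|\bV u\|/\sqrt t$. Hence, for all $v\in\cV$ and $u\in\R^d$,
\begin{equation}\label{eq:design}
|v^\top u|\le|\bar v^\top u|+\sum_{j\ge2}|u_j|\le d\sqrt{8/(\eta t)}\,\|\bV u\| .
\end{equation}
In particular $\bV$ is injective, because $\cV$ spans $\R^d$.

\emph{Step 2: the root.} Now condition on $\bV$. Put $\xi_i=x_i-f(v_i^\top\theta^*)$, let $\Pi$
project onto the column space of $\bV$, and suppose that \eqref{eq:proj} holds. With $F$ an
antiderivative of $f$, the function
\[
\Phi(u)=\sum_{i=1}^t\bigl[F(v_i^\top(\theta^*+u))-x_iv_i^\top u\bigr]
\]
is strictly convex, and $\nabla\Phi(u)=0$ exactly when $\theta^*+u$ solves \eqref{eq:score}. Let
$R=3\sqrt{d\lambda}/\kappa$. On the compact ellipsoid $\|\bV u\|\le R$, inequality
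\eqref{eq:design} gives $|v^\top u|\le r$ for all $v\in\cV$. On its boundary, \eqref{eq:hyp}
therefore gives
\[
u^\top\nabla\Phi(u)\ge\frac\kappa2\|\bV u\|^2-\xi^\top\bV u
\ge R\Bigl(\frac32\sqrt{d\lambda}-\sqrt{2d\lambda}\Bigr)>0 .
\]
So $\Phi$ decreases inward from every boundary point, and its minimum over the ellipsoid is
interior. This minimum is the unique critical point of $\Phi$, and it obeys the required bound.

We used \eqref{eq:proj} $d$ times and Chernoff's inequality $d-1$ times. The total failure
probability is at most $3d^2e^{-4\lambda}\le e^{-\lambda}$, since $3d^2\le3t^2\le e^\lambda$. \qed

\end{document}
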